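\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\def\C{{\mathcal C}}
\def\E{{\mathcal E}}
\def\G{{\mathcal G}}
\def\prob{{\mathbb P}}
\def\one{{\mathbf 1}}
\def\MP{{\rm MP}}
\def\capa{{\rm cap}}

\title{Lifted cycles of cliques and maximum flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khajavirad and Wang showed that clique inequalities and lifted odd-cycle inequalities describe the multilinear polytope of a lifted cycle of cliques. We give a short proof of this theorem. Once the cycle is opened at one node, the lifted odd-cycle inequalities are the cut conditions of a maximum flow problem. The proof needs no disjunctive programming, no decomposition theorem for polytopes, and no prior result on cycles or triangles. We then apply the same argument to cliques with larger overlaps and to a conjecture of Pironio on Bell inequalities.
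\end{abstract}

\section{Introduction}

Finding a most probable labeling in a binary graphical model amounts to maximizing a polynomial whose monomials are supported on the cliques of a graph. Linear programming relaxations of this problem are built from convex hull descriptions for simple configurations of cliques. This paper concerns cliques that are arranged in a cycle around a common node, such as the four $2\times2$ patches around a pixel of an image.

\paragraph{The multilinear polytope.}
Let $\C=\{C_1,\dots,C_m\}$ be a family of finite sets, called \emph{cliques}, with union $V$. The hypergraph $\G_\C=(V,\E)$ has as edges all subsets of cliques with at least two nodes. Write $x^e:=\prod_{v\in e}x_v$, and identify a node $v$ with $\{v\}$. The \emph{multilinear polytope} is
$$
\MP(\G_\C):={\rm conv}\big\{(x^e)_{e\in V\cup\E}:\ x\in\{0,1\}^V\big\}.
$$
Khajavirad and Wang~\cite[Proposition~6]{KW} determined this polytope when $\C$ is a lifted cycle of cliques. Their result is Theorem~\ref{main} below.

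\paragraph{Literature review.}
The proof in~\cite{KW} combines four results. A lifting operation, derived from Balas' formulation for unions of polytopes~\cite{Balas}, removes the common node. The decomposition theorem of~\cite{DK18} then splits off the cliques one at a time. Each clique is handled by~\cite{SA}, and the remaining cycle by Padberg's theorem on odd-cycle inequalities~\cite[Theorem~9]{Padberg}.

Padberg's theorem is the substantial ingredient, and it has been reproved in the literature on Bell inequalities. The shortest proof we know is that of~\cite{AQBTC}, which extends an argument of Fine~\cite{Fine}. It takes the triangle as known, glues a triangle to a shorter cycle, and removes the chord by Fourier--Motzkin elimination. Other inductive proofs appear in~\cite{HM,KIO}. In~\cite{Bierhorst}, the author lists the fractional vertices of the relaxation for an even cycle and removes them by exchange steps. These arguments treat only the plain cycle, so they leave the other three steps of~\cite{KW} in place.

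The work closest to our method is that of Wald and Globerson~\cite{WG}. For a \emph{chain} with prescribed pairwise marginals, they view labelings as paths in a layered network and compute the largest possible probability of a product event as a maximum flow. We use the same network. A graph with two copies of each node also underlies the separation algorithm of Barahona and Mahjoub~\cite{BM}, where odd-cycle inequalities correspond to paths rather than cuts.

\paragraph{Our contributions.}
We replace the four steps by one flow argument. Opening the cycle at a node $v_0$ gives a chain, along which probability must be routed so that $v_0$ has the same label at both ends. This looks like a problem with two commodities, one for each label. However, once label $1$ has been routed, whatever is left routes label $0$. Hence the max-flow min-cut theorem applies, and its nontrivial cuts turn out to be exactly the lifted odd-cycle inequalities. The common node and the private nodes of the cliques require no separate argument, and there is no induction on $m$ and no elimination of variables. The only results we use are two textbook facts about flows.

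\paragraph{Organization.}
Section~\ref{sec:main} contains the complete proof. Sections~\ref{sec:wide} and~\ref{sec:bell} reuse it, first for cliques with larger overlaps and then for Bell inequalities.

\section{Linear programming relaxations and flows}\label{sec:main}

\subsection{The clique relaxation}

Given $z\in\mathbb R^{V\cup\E}$, set $z_\emptyset:=1$, and let $L_z$ be the linear map that sends $x^e$ to $z_e$ for every subset $e$ of a clique. It is well defined because the monomials are linearly independent functions on $\{0,1\}^V$. Its domain contains every function of the labels of a single clique. For an event $A$ depending on a single clique, with indicator function $\one[A]$, we write $\prob_z[A]:=L_z(\one[A])$. The \emph{clique inequalities}, due to Sherali and Adams~\cite{SA}, are
\begin{equation}\label{clique}
p_i(a):=\prob_z[x_{C_i}=a]\ \ge\ 0,\qquad \forall a\in\{0,1\}^{C_i},\ \forall i\in[m]:=\{1,\dots,m\}.
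\end{equation}
They are valid, since for $z\in\MP(\G_\C)$ the map $L_z$ is an expectation. By linearity, every function $g$ of $x_{C_i}$ satisfies
\begin{equation}\label{expect}
L_z(g)=\sum_{a}p_i(a)\,g(a).
\end{equation}
Taking $g=1$ and $g=x^e$, we see that under~\eqref{clique} each $p_i$ is a probability distribution with moments $z_e$, $e\subseteq C_i$. Thus, for fixed $i$, inequalities~\eqref{clique} describe the multilinear polytope of the single clique $C_i$. Moreover, $z\in\MP(\G_\C)$ if and only if $p_1,\dots,p_m$ are the marginals of one distribution on $\{0,1\}^V$.

\subsection{Layered networks}

A \emph{layered network} has disjoint finite vertex sets $N_0,\dots,N_m$, and each of its arcs goes from some $N_{i-1}$ to $N_i$. Parallel arcs are allowed. A \emph{path} always runs from $N_0$ to $N_m$, and is identified with its incidence vector. A \emph{flow} is a nonnegative weighting $p$ of the arcs such that inflow equals outflow at every vertex of $N_1,\dots,N_{m-1}$. Given $s\in N_0$ and $t\in N_m$, a \emph{cut} is a vertex set $R$ with $s\in R$ and $t\notin R$. Its capacity $\capa(R)$ is the total $p$-weight of the arcs leaving $R$. We use the following facts~\cite{FF}.
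\begin{itemize}
\item[(F1)] \emph{Path decomposition.} Every flow is a nonnegative combination of paths.
\item[(F2)] \emph{Max-flow min-cut.} If every cut has capacity at least $\tau\ge0$, then some nonnegative combination $f$ of $s$--$t$ paths, of total weight $\tau$, satisfies $f\le p$.
\end{itemize}
We call a cut \emph{proper} if every layer has a vertex inside it and a vertex outside it.

\begin{lemma}\label{route}
Let $p$ be a flow whose outflow at $s$ and inflow at $t$ both equal $\tau$. If every proper cut has capacity at least $\tau$, then $p$ is a nonnegative combination of paths, each of which starts at $s$ if and only if it ends at $t$.
\end{lemma}

\begin{proof}
Suppose that some cut $R$ has $\capa(R)<\tau$, and decompose $p$ by (F1). The paths that use an arc leaving $R$ have total weight less than $\tau$. So some path starting at $s$, and some path ending at $t$, use no such arc. The first lies inside $R$ and the second lies outside $R$. Hence $R$ is proper, a contradiction.

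We may therefore take $f$ as in (F2). The remainder $p-f$ is a flow that vanishes on the arcs at $s$ and at $t$, and we decompose it by (F1).
\end{proof}

\subsection{The multi-clique relaxation}

Let $m\ge3$ and $C_{m+1}:=C_1$. The family $\C$ is a \emph{lifted cycle of cliques} if there are distinct nodes $\bar v,v_1,\dots,v_m$ such that $C_i\cap C_{i+1}=\{v_i,\bar v\}$ for all $i\in[m]$, and nonconsecutive cliques meet only in $\bar v$. The last condition is tacit in~\cite{KW}: the proof there uses it, and Example~\ref{ex} shows that it is needed.

Set $v_0:=v_m$ and $e_i:=\{v_{i-1},v_i\}\subseteq C_i$, and let $K:=\{e_1,\dots,e_m\}$. For $D\subseteq K$, let $V_1(D)$ consist of the nodes $v_i$ that lie in two edges of $D$, and $V_2(D)$ of those that lie in none. For $b\in\{0,1\}$ put $z^b_e:=L_z(\one[x_{\bar v}=b]\,x^e)$; that is, $z^1_e=z_{e\cup\{\bar v\}}$ and $z^0_e=z_e-z_{e\cup\{\bar v\}}$. The \emph{lifted odd-cycle inequalities} are
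\begin{equation}\label{odd}
\sum_{v\in V_1(D)}z^b_v-\sum_{v\in V_2(D)}z^b_v-\sum_{e\in D}z^b_e+\sum_{e\in K\setminus D}z^b_e\ \le\ \Big\lfloor\frac{|D|}{2}\Big\rfloor z^b_\emptyset,
\end{equation}
for all $b\in\{0,1\}$ and all $D\subseteq K$ with $|D|$ odd.

We first rewrite them. The odd sets $D$ correspond bijectively to the binary strings $\sigma=(\sigma_0,\dots,\sigma_m)$ with $\sigma_0=1$ and $\sigma_m=0$, through $D=\{e_i:\sigma_{i-1}\ne\sigma_i\}$. With $d_i:=\one[e_i\in D]$, we have
\begin{multline*}
\one[x_{v_{i-1}}=\sigma_{i-1},\ x_{v_i}\ne\sigma_i]\\
=(1-\sigma_{i-1})\sigma_i+(\sigma_{i-1}-d_i)\,x_{v_{i-1}}+(1-\sigma_i-d_i)\,x_{v_i}+(2d_i-1)\,x^{e_i}.
\end{multline*}
Sum over $i\in[m]$. The constants count the steps of $\sigma$ from $0$ to $1$, so they add up to $\lfloor|D|/2\rfloor$. The linear terms add up to $x_{v_0}+\sum_{i}(1-d_i-d_{i+1})x_{v_i}$, where $d_{m+1}:=d_1$. The coefficient $1-d_i-d_{i+1}$ is $-1$ on $V_1(D)$, is $1$ on $V_2(D)$, and is $0$ elsewhere. Multiplying by $\one[x_{\bar v}=b]$ and applying $L_z$, we find that~\eqref{odd} is the same inequality as
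\begin{equation}\label{cut}
\sum_{i=1}^m\prob_z[x_{\bar v}=b,\ x_{v_{i-1}}=\sigma_{i-1},\ x_{v_i}\ne\sigma_i]\ \ge\ \prob_z[x_{\bar v}=b,\ x_{v_0}=1].
\end{equation}
Without $\bar v$, this is a familiar way of writing Bell inequalities; see for example~\cite{DzK}.

\begin{theorem}[Proposition~6 in~\cite{KW}]\label{main}
If $\C$ is a lifted cycle of cliques, then $\MP(\G_\C)$ is described by the clique inequalities~\eqref{clique} and the lifted odd-cycle inequalities~\eqref{odd}.
\end{theorem}

\begin{proof}
If $x\in\{0,1\}^V$ has $x_{v_0}=1$, then the string $(x_{v_0},\dots,x_{v_m})$ agrees with $\sigma$ in its first entry and disagrees in its last. So some agreement is followed by a disagreement, which proves that~\eqref{cut} is valid.

Conversely, let $z$ satisfy~\eqref{clique} and~\eqref{cut}, and fix $b\in\{0,1\}$. Take the layers $N_i:=\{(i,0),(i,1)\}$ for $0\le i\le m$. For each $i\in[m]$ and each $a\in\{0,1\}^{C_i}$ with $a_{\bar v}=b$, draw an arc
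$$
(i-1,a_{v_{i-1}})\ \longrightarrow\ (i,a_{v_i})\qquad\text{of weight }p_i(a).
$$
By~\eqref{expect}, the inflow at $(i,c)$ for $i>0$ and the outflow at $(i,c)$ for $i<m$ both equal $\prob_z[x_{\bar v}=b,\ x_{v_i}=c]$. Hence the weights form a flow. Its outflow at $s:=(0,1)$ and its inflow at $t:=(m,1)$ both equal the right-hand side of~\eqref{cut}. A proper cut contains exactly one vertex $(i,\sigma_i)$ of each layer, with $\sigma_0=1$ and $\sigma_m=0$, and its capacity is the left-hand side of~\eqref{cut}.

Lemma~\ref{route} therefore decomposes the flow into paths that give $v_0=v_m$ the same label at both ends. The arcs of such a path are labelings of $C_1,\dots,C_m$ that agree on all shared nodes, so the path is a point $x\in\{0,1\}^V$ with $x_{\bar v}=b$. Let $\lambda_x\ge0$ be its weight. Doing this for both values of $b$, we obtain
$$
\sum_{x:\ x_{C_i}=a}\lambda_x=p_i(a),\qquad\forall a\in\{0,1\}^{C_i},\ \forall i\in[m].
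$$
Thus $\lambda$ is a distribution with marginals $p_1,\dots,p_m$, and $z\in\MP(\G_\C)$.
\end{proof}

Deleting $\bar v$ and $b$ throughout and taking $C_i=e_i$ gives a proof of Padberg's theorem. The next example explains the condition on nonconsecutive cliques.

\begin{example}\label{ex}
Let $m=6$ and $C_i=\{\bar v,v_{i-1},v_i\}$, and add one further node $w$ to both $C_1$ and $C_4$. On each clique, let $x_{\bar v}=0$ and let $x_{v_{i-1}}=x_{v_i}$ be a fair coin. Let $x_w$ equal the coin on $C_1$ and its complement on $C_4$. These distributions agree on all intersections, so their moments define a point $z$ satisfying~\eqref{clique}. It also satisfies~\eqref{odd}, because without $w$ it is the midpoint of two labelings. However, a distribution with these marginals would force $x_w=x_{v_1}=x_{v_2}=x_{v_3}=1-x_w$. Hence $z\notin\MP(\G_\C)$.
\end{example}

\section{First application: cliques with larger overlaps}\label{sec:wide}

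Lemma~\ref{route} puts no bound on the size of the inner layers, so all overlaps but one may be enlarged. The resulting inequalities are odd-cycle inequalities for two-valued functions of the overlaps, in the manner of Sontag and Jaakkola~\cite{SJ}. For generalized triangle inequalities of the multilinear polytope, see also~\cite{DK25}.

\begin{prop}\label{wide}
Let $m\ge3$, and let $W,T_1,\dots,T_m$ be pairwise disjoint sets with $T_0:=T_m=\{v_0\}$. Suppose that $C_i\cap C_{i+1}=W\cup T_i$ for all $i\in[m]$, and that nonconsecutive cliques meet only in $W$. Then $\MP(\G_\C)$ is described by~\eqref{clique} and the inequalities
\begin{equation}\label{widecut}
\sum_{i=1}^m\prob_z[x_W=b,\ x_{T_{i-1}}\in A_{i-1},\ x_{T_i}\notin A_i]\ \ge\ \prob_z[x_W=b,\ x_{v_0}=1],
\end{equation}
for all $b\in\{0,1\}^W$ and all sets $\emptyset\ne A_i\subsetneq\{0,1\}^{T_i}$ with $A_0=\{1\}$ and $A_m=\{0\}$.
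\end{prop}

\begin{proof}
If $x_{v_0}=1$, then $x_{T_i}\in A_i$ holds for $i=0$ and fails for $i=m$, which gives validity. For the converse, fix $b$ and take $N_i:=\{i\}\times\{0,1\}^{T_i}$. Each $a\in\{0,1\}^{C_i}$ with $a_W=b$ gives an arc of weight $p_i(a)$ from $(i-1,a_{T_{i-1}})$ to $(i,a_{T_i})$. By~\eqref{expect} this is a flow. For $s=(0,1)$ and $t=(m,1)$, the proper cuts are the sets $\bigcup_i(\{i\}\times A_i)$, and~\eqref{widecut} is the hypothesis of Lemma~\ref{route}. The paths given by the lemma are points of $\{0,1\}^V$ with $x_W=b$. Their weights, taken over all $b$, form a distribution with marginals $p_1,\dots,p_m$.
\end{proof}

The proof is constructive. Given a point satisfying~\eqref{clique}, one maximum flow computation for each $b$ leads either to a violated inequality~\eqref{widecut} or to a representation of the point as a convex combination of labelings.

\section{Second application: Bell inequalities}\label{sec:bell}

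Suppose that one party chooses between two measurements $X_0,X_2$, and another between two measurements $X_1,X_3$. Let $\Omega_i$ be the finite set of outcomes of $X_i$, with $X_4:=X_0$ and $\Omega_4:=\Omega_0$. A \emph{no-signaling behavior} consists of distributions $p_i$ on $\Omega_{i-1}\times\Omega_i$, $i\in[4]$, such that the two distributions involving any one measurement give it the same marginal. It is \emph{local} if $p_1,\dots,p_4$ are marginals of one distribution on $\Omega_0\times\dots\times\Omega_3$.

Pironio~\cite[Conjecture~2]{Pironio} conjectured that if $|\Omega_0|=2$, then every facet of the polytope of local behaviors is given by nonnegativity or by a Clauser--Horne--Shimony--Holt (CHSH) inequality, applied after grouping the outcomes of each measurement into two classes. He proved this for $|\Omega_2|=2$ and checked it by computer for up to five outcomes. We are not aware of an earlier proof of the general case.

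\begin{prop}
Let $\Omega_0=\{0,1\}$, $A_0=\{1\}$ and $A_4=\{0\}$. A no-signaling behavior is local if and only if
\begin{equation}\label{chsh}
\sum_{i=1}^4p_i\big(A_{i-1}\times(\Omega_i\setminus A_i)\big)\ \ge\ p_1(A_0\times\Omega_1)
\end{equation}
for all $\emptyset\ne A_i\subsetneq\Omega_i$, $i\in[3]$. Consequently, Pironio's conjecture holds.
\end{prop}

\begin{proof}
Necessity follows as in Proposition~\ref{wide}. For sufficiency, take $N_i:=\{i\}\times\Omega_i$, with an arc of weight $p_i(c,c')$ from $(i-1,c)$ to $(i,c')$. By no-signaling this is a flow, and~\eqref{chsh} is the hypothesis of Lemma~\ref{route} for $s=(0,1)$ and $t=(4,1)$. The paths given by the lemma assign the same outcome to $X_0$ and $X_4$, so their weights form the required distribution.

Finally, with $y_i:=\one[X_i\in A_i]$ for $0\le i\le3$, inequality~\eqref{chsh} reads
$$
\mathbb E[y_0y_1]+\mathbb E[y_1y_2]+\mathbb E[y_2y_3]-\mathbb E[y_3y_0]\ \le\ \mathbb E[y_1]+\mathbb E[y_2].
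$$
This is the CHSH inequality, in the form of Clauser and Horne~\cite{CH}, for the grouped outcomes $y_0,\dots,y_3$.
\end{proof}

\end{document}
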